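\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\underline a}
\newcommand{\vb}{\underline b}
\newcommand{\vc}{\underline c}
\newcommand{\vv}{\underline v}
\newcommand{\bs}{\bar\sigma}

\title{The asymptotic price of unknown within-cluster variances\\
in design-unbiased equal-precision two-stage sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The optimal equal-precision allocation of a two-stage sample among subpopulations is given by an eigenproblem. It requires the variance inside every primary sampling unit (PSU), which is not available in practice. We determine the cost of not knowing these variances. Precision is measured by anticipated variance under a hierarchical model, with PSUs of equal size within strata. We first show that the eigenvalue is a lower bound for all sequential designs and all design-unbiased estimators. We then find the optimum over this class to second order. Here the numbers of PSUs and of secondary units per PSU grow, the second-stage sampling fraction tends to zero, the design effect stays bounded, and the within-PSU distributions are drawn from a continuous density on an exponential family. In this regime the optimum is the same eigenvalue, computed after a constant number $\Delta$ of secondary units has been removed from each sampled PSU. By contrast, every non-sequential design loses a fixed fraction of the sample when the variances remain heterogeneous. The constant $\Delta$ is the value of a quadratic minimization problem involving the distribution of the PSU means. For normal PSU means it has a closed form. If the number of PSUs grows faster than every power of the subsample size, the optimum is attained without knowledge of the mixing distributions.
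\end{abstract}

\section{Introduction}
Let a population be divided into subpopulations $U_1,\ldots,U_J$, and let each of them be divided into strata. We write $e\in j$ when stratum $e$ lies in $U_j$. Stratum $e$ has $M_e$ primary sampling units (PSUs), each with $K_e$ secondary sampling units (SSUs). The subpopulation totals $\tau_j$ are to be estimated with equal and best possible precision from $m$ PSUs and, on average, $n$ SSUs.

We use the following model. Each PSU $i$ of stratum $e$ receives its own distribution, drawn independently from a law $G_e$. The values in the PSU are independent draws from this distribution, whose mean is $\mu_i$ and whose standard deviation is $\sigma_i>0$. We assume finite second moments, $\E\tau_j>0$ and $\Var\,\mu_i>0$, and put
\[
\gamma_e=\Var\,\mu_i,\qquad \bs_e=\E\sigma_i,\qquad W_e=\frac{M_eK_e}{\E\tau_j},\qquad
c_j=\frac{\Var\,\tau_j}{(\E\tau_j)^2}=\sum_{e\in j}\frac{W_e^2}{M_e}\Bigl(\gamma_e+\frac{\E\sigma_i^2}{K_e}\Bigr).
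\]
The precision of an estimator $t_j$ is its relative anticipated variance (Isaki and Fuller (1982)),
\[
T_j=\E(t_j-\tau_j)^2/(\E\tau_j)^2 .
\]
Suppose first that the $\sigma_i$ are known. Select $m_e$ PSUs from stratum $e$ and $k_e\sigma_i$ SSUs from each selected PSU, by simple random sampling without replacement (SRSWOR). With $n_e=m_ek_e\bs_e$, and apart from rounding, the $\pi$-estimator has
\begin{equation}\label{oracle}
T_j=\sum_{e\in j}W_e^2\Bigl(\frac{\gamma_e}{m_e}+\frac{\bs_e^2}{n_e}\Bigr)-c_j .
\end{equation}
By the method of Weso\l owski and Wieczorkowski (2017), referred to below as WW, the least common value of these expressions under $\sum m_e=m$ and $\sum n_e=n$ is the largest eigenvalue $\lambda(m,n)$ of
\begin{equation}\label{D}
D=\va\,\va^T+\vb\,\vb^T-\mathrm{diag}(\vc),\qquad
a_j=\frac1{\sqrt m}\sum_{e\in j}W_e\sqrt{\gamma_e},\qquad b_j=\frac1{\sqrt n}\sum_{e\in j}W_e\bs_e .
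\end{equation}
This is the matrix of their Theorem 3.3, without second-stage strata and with stratum-level quantities replaced by their model counterparts. The method goes back to Niemiro and Weso\l owski (2001) and was developed further by Khan and Weso\l owski (2019).

The matrix $D$ involves only a few numbers per stratum, but the allocation needs one variance for every PSU. WW point out this difficulty in their conclusions. One remedy they suggest, following Clark (2009), is to replace the variances by their model expectations. This turns $\bs_e$ into $(\E\sigma_i^2)^{1/2}$, and so wastes a fixed fraction of the SSUs. The question is how much of this loss is unavoidable.

We allow every sequential design, so that each SSU may be chosen in the light of all earlier observations. We also allow every design-unbiased estimator, linear or not. Theorem \ref{general} shows that no such strategy beats $\lambda(m,n)$, and that no non-sequential strategy beats the remedy just described. Our main result, Theorem \ref{main}, identifies the optimum:
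\begin{equation}\label{headline}
\inf\,\max_jT_j=\lambda\Bigl(m,\;n-\sum_em_e\Delta_e\Bigr)+o(m/n^2).
\end{equation}
The remainder corresponds to $o(1)$ SSUs per PSU, so the constants $\Delta_e$ are sharp. The theorem assumes that $r=n/m\to\infty$ with $r=o(m^2)$, that $M_e\ge m$ and $K_e/r\to\infty$, and that $G_e$ has a continuous limiting density on a compact part of an exponential family. It also assumes that $\gamma_e$ is of order $1/r$. This is the regime of bounded design effect, in which both rank-one terms of $D$ are of the same order.

As an example, let the study variable take finitely many values, and let the PSU means be asymptotically normal and independent of the remaining parameters. Then
\begin{equation}\label{closed}
\Delta_e=\frac14\,\E\Bigl[\kappa-1+s^2\,\frac{R-2}{R+2}\Bigr].
\end{equation}
Here $s$ and $\kappa$ are the within-PSU skewness and kurtosis, and $R=\lim k_e\gamma_e/\sigma_i$ is the ratio of the between-PSU variance to the sampling variance of a PSU mean. In general, $\Delta_e$ depends on the whole distribution of the PSU means.

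The closest earlier results concern sequential estimation of one mean. Woodroofe (1977) showed that, for a normal population, a suitable stopping rule loses half an observation through ignorance of the variance. Martinsek (1983) and Woodroofe (1985) studied the regret of the sample mean for other distributions. That estimator is in general biased under sequential sampling, and biases do not average out over many PSUs. Adaptive allocation among a fixed number of groups has been studied by Antos, Grover and Szepesv\'ari (2010), Carpentier et al.\ (2011), Zhao (2023), Aznag, Cummings and Elmachtoub (2025), and Morikawa, Pervin and Kim (2026). Armstrong (2022) gives first-order efficiency bounds for adaptive designs. In our problem the number of unknown variances grows with the sample. Moreover, the stratum carries about as much information on a PSU mean as the subsample does. An unbiased strategy can use that information, but only in part, and $\Delta_e$ measures how much. We know of no earlier result of the form \eqref{headline}.

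Section 2 solves the problem for a single PSU. Section 3 treats two-stage sampling in subpopulations. Section 4 gives examples and Section 5 concludes.

\section{Optimal sequential subsampling of a single PSU}
Each SSU carries a record $V\in\R^d$, whose first coordinate $X$ is the study variable. Given a parameter $\theta$, the records $V_1,V_2,\ldots$ are independent draws from a regular minimal exponential family with sufficient statistic $V$ and mean $\theta=(\mu,\omega)\in\R\times\R^{d-1}$. For $d=1$ the coordinate $\omega$ is absent. Examples are the Poisson family, the normal family with $V=(X,X^2)$, and the family of all distributions with a given finite support.

Let $\Sigma(\theta)$ be the covariance matrix of $V$, and put
\[
\sigma^2=\Sigma_{11},\qquad g=\nabla_\theta\log\sigma,\qquad \chi=g^T\Sigma g,\qquad \rho=(\Sigma g)_1/\sigma .
\]
Then $\chi\ge\rho^2$. Since $\Sigma g$ is the gradient of $\log\sigma$ in the natural parameter, $\rho=s/2$. If $X^2$ is an affine function of $V$, then $g^T(V-\theta)=((X-\mu)^2-\sigma^2)/(2\sigma^2)$, and so $\chi=(\kappa-1)/4$.

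The parameter is random, and its law depends on a scale $k\to\infty$. We write $\bar\mu=\E\mu$ and $\bs=\E\sigma$. The letters $c$ and $C$ denote positive constants.

\medskip\noindent{\bf Assumption A.} The parameter $\theta$ lies in a fixed compact subset $\Theta_0$ of the mean parameter space. For a fixed $\mu_0$ and $z=\sqrt k(\mu-\mu_0)$, the pair $(z,\omega)$ has a density $p_k(z,\omega)\le Ce^{-cz^2}$, which converges locally uniformly to a continuous density $p$.

\medskip
If $k$ is replaced by $k'$ and $k'/k$ has a finite positive limit, the assumption still holds. If this limit is $1$, then $p$ is unchanged.

\subsection{A minimization problem in the Gaussian limit}
In this subsection $(z,\omega)$ has density $p$, and $\sigma,\chi,\rho$ are evaluated at $(\mu_0,\omega)$. Let $Z$ be an independent standard normal variable, and put
\[
\eta=z/\sqrt\sigma,\qquad Y=\eta+Z .
\]
Thus $\eta$ is the standardized PSU mean and $Y$ is the standardized subsample mean. Let $\Omega$ be the open set where the density of $\omega$ is positive. Let $\mathcal S$ be the space of functions $f(y,\omega)$ that are absolutely continuous in $y$ and have finite squared norm $\E f^2+\E f_y^2$. Here $f$ and its derivative $f_y$ are evaluated at $(Y,\omega)$. Define
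\begin{equation}\label{Delta}
Q(f)=\E(\chi-\rho^2)+\E(f-\rho\eta)^2+\E f_y^2,\qquad \Delta=\inf_{f\in\mathcal S}Q(f).
\end{equation}
We shall use Gaussian integration by parts: if $\psi(Z)$ and $\psi'(Z)$ are square integrable, then
\begin{equation}\label{stein}
\E[Z\psi(Z)-\psi'(Z)]=0,\qquad \E[Z\psi(Z)-\psi'(Z)]^2=\E\psi(Z)^2+\E\psi'(Z)^2 .
\end{equation}

\begin{theorem}\label{dual}
The functions $\rho y+f^\circ$ with $f^\circ\in C_c^\infty(\R\times\Omega)$ are dense in $\mathcal S$. Moreover,
\begin{equation}\label{dualf}
\Delta=\E(\chi-\rho^2)+\sup_h\Bigl\{\E\inf_{b\in\R}\Var\bigl(\rho Z^2+bZ+h\mid Y,\omega\bigr)-\E h^2\Bigr\},
\end{equation}
where the supremum is over bounded continuous functions $h=h(z,\omega)$.
\end{theorem}

\begin{proof}
The density of $(Y,\omega)$ is continuous and positive on $\R\times\Omega$. Given $f\in\mathcal S$, multiply it by a wide smooth cutoff in $y$ and by the indicator of a large compact subset of $\Omega$, and then mollify. This shows that $C_c^\infty(\R\times\Omega)$ is dense. Since $\rho y\in\mathcal S$, the first claim follows.

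Let $\mathcal H$ be the space of square integrable functions of $(z,\omega)$. Let $\mathcal A$ be the space of square integrable variables of the form $b(Y,\omega)Z-q(Y,\omega)$. Linear regression on $Z$, conditionally on $(Y,\omega)$, is an orthogonal projection $P$ with range $\mathcal A$. Put $F=-\rho\eta Z$. Then $F\perp\mathcal H$ and $\rho Z^2-F=\rho YZ\in\mathcal A$. Hence the expression in braces equals
\[
\|(I-P)(F+h)\|^2-\|h\|^2=\|F\|^2-\|PF+Ph\|^2 .
\]
It is continuous in $h\in\mathcal H$, so the supremum may be taken over all of $\mathcal H$. The orthogonal complement of $P\mathcal H$ in $\mathcal A$ is $\mathcal A\cap\mathcal H^\perp$. Therefore the supremum is the squared distance from $F$ to $\mathcal A\cap\mathcal H^\perp$. We claim that
\begin{equation}\label{inter}
\mathcal A\cap\mathcal H^\perp=\{Zf-f_y:\ f\in\mathcal S\}.
\end{equation}
This gives \eqref{dualf}, because \eqref{stein}, applied conditionally on $(z,\omega)$, yields
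\begin{equation}\label{norm}
\|F+Zf-f_y\|^2=\E(f-\rho\eta)^2+\E f_y^2 .
\end{equation}

The inclusion $\supset$ in \eqref{inter} follows from \eqref{stein}. For the converse, let $bZ-q\in\mathcal A\cap\mathcal H^\perp$ and fix $\omega$ outside a null set. Let $O$ be the open set of $\eta$ with $p(\eta\sqrt\sigma,\omega)>0$. For almost all $\eta\in O$, the function $b(y)(y-\eta)-q(y)$ is square integrable with mean zero under $N(\eta,1)$.

Fix $\eta_0\in O$ and take two such values of $\eta$ above $\eta_0$. On $y\ge0$ their normal densities dominate a multiple of that of $N(\eta_0,1)$. By subtraction, $b$ and $yb-q$ are square integrable on $y\ge 0$ under $N(\eta_0,1)$. Two values below $\eta_0$ give the same on $y\le0$. Since $\eta_0$ may be moved within the open set $O$, the functions $yb$ and $q$ are square integrable too.

Expand $b=\sum b_iH_i(y-\eta_0)$ and $q=\sum q_iH_i(y-\eta_0)$ in monic Hermite polynomials. Under $N(\eta_0+x,1)$ the mean of $b$ is the entire function $\sum b_ix^i$, and the mean of $b(y)(y-\eta_0-x)$ is its derivative. The mean-zero condition therefore gives $q_i=(i+1)b_{i+1}$. So $b$ has an absolutely continuous version with $b_y=q$. Now \eqref{stein} gives $\E b^2+\E b_y^2=\|bZ-q\|^2<\infty$, that is, $b\in\mathcal S$.
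\end{proof}

\begin{proposition}\label{normal}
With $R=\Var(\eta\mid\omega)$,
\[
\E(\chi-\rho^2)\le\Delta\le\E\Bigl[\chi+\rho^2\,\frac{R-2}{R+2}\Bigr].
\]
The upper bound is attained if $\eta$ is normal given $\omega$.
\end{proposition}

\begin{proof}
The lower bound is clear. Let $\bar\eta=\E(\eta\mid\omega)$, $a=R/(R+2)$ and $f=\rho(\bar\eta+a(y-\bar\eta))$. Given $\omega$, the last two terms of $Q(f)$ add up to $\rho^2[(1-a)^2R+2a^2]=2\rho^2R/(R+2)$. This proves the upper bound. In the normal case, for every $\psi\in\mathcal S$, integration by parts gives
\[
\E[(f-\rho\eta)\psi+f_y\psi_y\mid\omega]=\rho\,[a(R+1)-R+a]\,\E(\psi_y\mid\omega)=0 .
\]
Hence $f$ minimizes the convex functional $Q$.
\end{proof}

Substituting $\rho=s/2$ and $\chi=(\kappa-1)/4$ gives \eqref{closed}.

\subsection{Application to sequential subsampling}
Let $N\ge1$ be a possibly randomized stopping time of the records, with $\E N=k\bs$. Let $\mathcal F_N$ denote the observed data. For a bounded function $h$ of $\theta$, put
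\begin{equation}\label{L}
L_N=\mu-\bar\mu+\frac1{k\sigma}\sum_{l\le N}(X_l-\mu)+\frac{h-\E h}{k},\qquad
\delta(N)=\sup_h\bigl\{k^2\,\E\Var(L_N\mid\mathcal F_N)-\Var\,h\bigr\}.
\end{equation}
The choice $h=0$ shows that $\delta(N)\ge0$. In Section 3 we shall see that $\delta(N)$ is a lower bound for the number of SSUs lost per PSU.

\begin{theorem}\label{single}
Let Assumption A hold.
\begin{enumerate}
\item[(i)] Every sequence of such stopping times satisfies $\liminf\delta(N)\ge\Delta$.
\item[(ii)] There are stopping times $N\le Ck$ with $\E N=k\bs$, and estimators $t$, such that
\[
\E(t-\mu)^2\le\frac{\bs}{k}+\frac{\Delta+o(1)}{k^2}.
\]
If the records are drawn by SRSWOR from any fixed PSU with at least $Ck$ units, then $t$ is exactly design-unbiased for the mean of that PSU.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Fix a bounded continuous $h(z,\omega)$. By Theorem \ref{dual}, and since $\Var\,h\le\E h^2$, it suffices to prove
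\begin{equation}\label{goal}
\liminf k^2\,\E\Var(L_N\mid\mathcal F_N)\ge\E(\chi-\rho^2)+\E\inf_b\Var(\rho Z^2+bZ+h\mid Y,\omega).
\end{equation}
Pass to a subsequence attaining the lower limit, which we may assume finite.

Let $B_k=k^{-1/2}\sum_{l\le N}(V_l-\theta)$. By Wald's identity, $\E|B_k|^2$ is bounded. Hence $(z,\omega,N/k,B_k)$ is tight. Along a further subsequence it converges in law, to $(z,\omega,\nu,B)$ say. The conditional variances below are functions of this vector and of $k$. By Skorokhod's representation we may therefore assume almost sure convergence. In limits, $\sigma,\Sigma,g$ are evaluated at $(\mu_0,\omega)$.

Write a candidate parameter as $\theta'=(\mu',\omega')=\theta+u/\sqrt k$, so that $z'=z+u_1$. Let $\vartheta(\theta)$ be the natural parameter and $\mathrm{KL}$ the Kullback--Leibler divergence. The log-likelihood ratio of $\theta'$ to $\theta$ is
\[
\Lambda_k(u)=\sqrt k\,(\vartheta(\theta')-\vartheta(\theta))^TB_k-N\,\mathrm{KL}(\theta,\theta').
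\]
For $\theta'\in\Theta_0$, compactness and Taylor's formula give
\begin{equation}\label{lan}
\Lambda_k(u)\le C|u||B_k|-c\,\frac Nk|u|^2,\qquad
\Lambda_k(u)\to u^T\Sigma^{-1}B-\frac\nu2\,u^T\Sigma^{-1}u .
\end{equation}
Whatever the stopping rule, the posterior density of $u$ is proportional to $p_k(z',\omega')e^{\Lambda_k(u)}$. We shall use the fact that a variance is lower semicontinuous under pointwise convergence of the function and of the probability density. This follows from Fatou's lemma, on writing the variance as half the mean squared difference of two independent copies.

\emph{Step 1: $\nu=\sigma$ almost surely.} Condition on $\omega$ as well as on $\mathcal F_N$. This can only reduce the expected conditional variance, and it restricts $u$ to the first coordinate axis. By \eqref{lan}, the Gaussian bound on $p_k$ and dominated convergence, the conditional density of $u_1$ converges to a probability density. Up to a term free of $u_1$,
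\[
\sqrt k\,L_N=u_1+\frac{B_{k,1}-(N/k)u_1}{\sigma(\theta')}+\frac h{\sqrt k}\ \longrightarrow\ \Bigl(1-\frac\nu\sigma\Bigr)u_1+\frac{B_1}\sigma .
\]
So $k^2\Var(L_N\mid\mathcal F_N,\omega)\to\infty$ on $\{\nu\ne\sigma\}$. The expectations are bounded, so this event is null by Fatou's lemma.

Thus $N/(k\sigma(\theta))\to1$ in probability. By Kolmogorov's inequality, applied conditionally on $\theta$, replacing $N$ by $\lfloor k\sigma(\theta)\rfloor$ changes $B_k$ by $o_P(1)$. The central limit theorem then shows that $B$ is $N(0,\sigma\Sigma)$ given $(z,\omega)$. With $Z=B_1/\sigma^{3/2}$ and $Y=z/\sqrt\sigma+Z$, we obtain the model of Section 2.1.

\emph{Step 2: the full posterior.} Since $\nu=\sigma>0$, the bound in \eqref{lan} is integrable over $u\in\R^d$. Put $\epsilon=B/\sigma-u$. The posterior density converges to the density proportional to
\[
p(z',\omega)\exp\bigl(-\tfrac\sigma2\,\epsilon^T\Sigma^{-1}\epsilon\bigr).
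\]
Let $Z'=\epsilon_1/\sqrt\sigma=Y-z'/\sqrt\sigma$. Under this density, $(z',Z')$ has the conditional law of $(z,Z)$ given $(Y,\omega)$. Also $\sqrt\sigma\,g^T\epsilon=\rho Z'+Z^\perp$, where $Z^\perp$ is $N(0,\chi-\rho^2)$ and independent of $z'$.

Let $\bar X$ be the mean of $X_1,\ldots,X_N$. Up to a term free of $u$,
\[
kL_N=\frac{N/\sigma(\theta')-k}{\sqrt k}\cdot\sqrt k(\bar X-\mu')+h(z',\omega').
\]
The second factor tends to $\epsilon_1$. The first equals $b_k+g^T\epsilon+o(1)$, where $b_k$ is free of $u$.

Fix a sample point. Along a subsequence with $|b_k|\to\infty$, division by $b_k$ shows that the posterior variance of $kL_N$ tends to infinity. Along a subsequence with $\sqrt\sigma\,b_k\to b$, the displayed expression tends to $(b+\rho Z'+Z^\perp)Z'+h(z',\omega)$. In all cases,
\[
\liminf k^2\Var(L_N\mid\mathcal F_N)\ge(\chi-\rho^2)\E(Z^2\mid Y,\omega)+\inf_b\Var(\rho Z^2+bZ+h\mid Y,\omega).
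\]
Fatou's lemma now gives \eqref{goal}.
\end{proof}

The construction for (ii) uses two familiar devices: sampling in three phases, as in Hall (1981), and computing the weight of an observation without that observation, in the spirit of Mickey (1959).

\begin{proof}[Proof of (ii)]
\emph{The rule.} Fix $f=\rho y+f^\circ$ as in Theorem \ref{dual}. Put $\phi(z,\omega)=\sqrt\sigma f^\circ(z/\sqrt\sigma,\omega)$, with $\sigma=\sigma(\mu_0,\omega)$. Let $\tilde\sigma$ be a smooth function on $\R^d$ that has bounded derivatives, lies between two positive constants, and equals $\sigma$ near $\Theta_0$. Define
\[
x(\theta')=k\tilde\sigma(\theta')+\sqrt k\,\phi\bigl(\sqrt k(\mu'-\mu_0),\omega'\bigr),\qquad w=1/x .
\]
For large $k$ we have $x\asymp k$, $|\nabla w|\le C/k$ and $|\nabla^2w|\le C/\sqrt k$. Sample as follows.
\begin{enumerate}
\item Draw $\ell_1=\lfloor\sqrt k\rfloor$ records. Let $\check\theta$ be their mean.
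\item Draw $\ell_2=\lfloor(1-k^{-1/8})k\tilde\sigma(\check\theta)\rfloor$ further records. Let $\hat\theta$ be their mean, and $\hat\theta^{(l)}$ their mean without record $l$. Let $\theta^*$ be the mean of the first $\lfloor k\inf\tilde\sigma/2\rfloor$ of them.
\item Draw $\ell_3=\max\{1,\lceil x(\hat\theta)\rceil-\ell_1-\ell_2\}$ further records.
\end{enumerate}
Then $N=\ell_1+\ell_2+\ell_3\le2k\sup\tilde\sigma$ for large $k$. Put $t=\sum_{l\le N}w_lX_l$, with the following weights. In phase 1, $w_l=w^*=1/(k\tilde\sigma(\theta^*))$. In phase 2, $w_l=w(\hat\theta^{(l)})$. In phase 3 the weights are equal and are chosen so that $\sum_{l\le N}w_l=1$.

\emph{Unbiasedness.} Let the records be independent draws from any distribution with $\E X=\mu$, and put $\xi_l=X_l-\mu$. Then $t-\mu=\sum w_l\xi_l$, and the weights are bounded. The weight $w^*$ is independent of phase 1. Given phase 1, each weight in phase 2 is independent of its own record. Given phases 1 and 2, the size and weights of phase 3 are fixed. Hence $\E t=\mu$.

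For a PSU of size $K\ge 2k\sup\tilde\sigma$, the design bias of $t$ is a symmetric function of the $K$ records. We have just shown that it has mean zero under independent sampling from every finitely supported distribution. This mean is a homogeneous polynomial in the probabilities, whose coefficients are positive multiples of the values of the bias. So the bias vanishes identically (Halmos (1946)).

\emph{Risk.} Fix $\theta$, and let $x_0=k\sigma(\theta)$ and $S_N=\sum_{l\le N}\xi_l$. Optional stopping and design-unbiasedness give
\[
\E_\theta(t-\mu)S_N=\E_\theta(t-\mu)S_K=\E_\theta S_K^2/K=\sigma^2 .
\]
Also $\E_\theta S_N^2=\sigma^2\E_\theta N$. With $\Gamma=t-\mu-S_N/x_0=\sum_l(w_l-1/x_0)\xi_l$, it follows that
\begin{equation}\label{risk}
\E(t-\mu)^2=\frac{2\bs}k-\frac{\E N}{k^2}+\E\Gamma^2 .
\end{equation}
Split $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ according to the phases. Below, $O_*(\cdot)$ denotes a bound in every $L^a$, $a<\infty$, uniformly in $\theta\in\Theta_0$. We have
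\[
\check\theta-\theta=O_*(k^{-1/4}),\qquad x(\hat\theta)-x_0=O_*(\sqrt k),\qquad w^*-1/x_0=O_*(k^{-3/2}).
\]
Hence, outside an event whose probability is smaller than every power of $1/k$, we have $N=\lceil x(\hat\theta)\rceil$ and $\ell_3\asymp k^{7/8}$. That event is negligible because the weights are bounded. In particular, $\E N=k\bs+O(\sqrt k)$.

By independence, $\E\Gamma_1^2=O(\ell_1k^{-3})=o(k^{-2})$. Next, $\E_\theta\Gamma_3^2=\sigma^2\E_\theta(A^2/\ell_3)$, where, with $\hat w=w(\hat\theta)$,
\[
A=\sum_{\text{phase 3}}(w_l-1/x_0)=(1-N\hat w)+\ell_1(\hat w-w^*)+\sum_{\text{phase 2}}(\hat w-w_l)+\ell_3(\hat w-1/x_0).
\]
The first two terms are $O_*(1/k)$. The $\hat\theta^{(l)}$ average to $\hat\theta$, so the linear part of the third term cancels, and that term is $O_*(k^{-3/2})$. The last term is $\ell_3O_*(k^{-3/2})$. Thus $\E\Gamma_3^2=o(k^{-2})$.

For phase 2, Taylor's formula gives
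\[
k\Gamma_2=k(\hat w-1/x_0)\sum_{\text{phase 2}}\xi_l-k\nabla w(\hat\theta)^T\sum_{\text{phase 2}}\frac{(V_l-\hat\theta)\xi_l}{\ell_2-1}+O_*(k^{-1/2}).
\]
In particular $k\Gamma_2=O_*(1)$. Given $\theta$, the size $\ell_2$ is independent of the later records, and $\ell_2/x_0\to1$. By the central limit theorem, jointly with $(z,\omega)$,
\[
\frac{\sum\xi_l}{\sigma\sqrt{x_0}}\Rightarrow Z,\qquad
\frac{x(\hat\theta)-x_0}{\sqrt{x_0}}\Rightarrow Z^\perp+\rho Z+f^\circ(Y,\omega)=Z^\perp+f-\rho\eta .
\]
Here $Z^\perp$ is $N(0,\chi-\rho^2)$ given $(z,\omega,Z)$. The second sum in $k\Gamma_2$ tends to the first column $\Sigma_{\cdot1}$ of $\Sigma$, and $-k\nabla w(\hat\theta)^T\Sigma_{\cdot1}\Rightarrow\rho+f^\circ_y=f_y$. Therefore
\[
k\Gamma_2\Rightarrow-Z(Z^\perp+f-\rho\eta)+f_y .
\]
By uniform integrability and \eqref{norm}, $k^2\E\Gamma^2\to Q(f)$.

\emph{Calibration.} Apply the rule with integers $k'$ in place of $k$, where $|k'-k|\le k^{2/3}$. All the estimates above hold uniformly in $k'$. There are consecutive values $k'$ and $k'+1$ whose expected sample sizes lie on either side of $k\bs$. Randomize between them so that $\E N=k\bs$. When $\bar N=a\bs+O(\sqrt k)$ and $a\sim k$, the derivative of $2\bs/a-\bar N/a^2$ in $a$ is $O(k^{-5/2})$. So \eqref{risk} gives, for the mixture,
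\[
\E(t-\mu)^2=\frac{2\bs}{k'}-\frac{k\bs}{k'^2}+\frac{Q(f)+o(1)}{k^2}\le\frac\bs k+\frac{Q(f)+o(1)}{k^2}.
\]
Finally, let $Q(f)$ decrease to $\Delta$ sufficiently slowly as $k\to\infty$.
\end{proof}

\begin{remark}
The proof explains the three terms in \eqref{Delta}. The first is the cost of estimating the part of $\sigma$ that is unrelated to the mean. The second is the cost of predicting the remaining part, where the stratum helps. The third is the cost of removing the bias that arises when the sample size depends on the sample mean. Because of the third term, the optimal rule for normal PSU means shrinks $Y$ by the factor $R/(R+2)$, whereas the best predictor uses $R/(R+1)$.
\end{remark}

\section{Equal-precision allocation in two-stage sampling with unknown variances}
A \emph{sequential design} observes SSUs one at a time. At each step it chooses any unobserved SSU, or stops, on the basis of the records seen so far and of an independent randomization. It may return to earlier PSUs. A PSU counts as selected if at least one of its SSUs is observed.

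A \emph{strategy} is a sequential design together with estimators $t_j$ whose design expectation is $\tau_j$ for every population. It is \emph{feasible} if the expected numbers of selected PSUs and SSUs, under the design and the model, are at most $m$ and $n$. It is \emph{non-sequential} if the sample is chosen independently of the population.

Let $\vv$ be the positive unit eigenvector of $D$ for $\lambda=\lambda(m,n)$. It exists, and $\lambda$ is simple, by the Perron--Frobenius theorem applied to $D$ plus a multiple of the identity. Put $\alpha=\va^T\vv/\sqrt m$ and $\beta=\vb^T\vv/\sqrt n$. For $e\in j$, the allocation of WW is
\begin{equation}\label{alloc}
m_e=\frac{v_jW_e\sqrt{\gamma_e}}\alpha,\qquad n_e=\frac{v_jW_e\bs_e}\beta,\qquad k_e=\frac{n_e}{m_e\bs_e}.
\end{equation}
It has $\sum m_e=m$ and $\sum n_e=n$, and it makes \eqref{oracle} equal to $(D\vv)_j/v_j=\lambda$ for each $j$. Also $\lambda=\alpha^2m+\beta^2n-\sum v_j^2c_j$.

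\subsection{General lower bound}
In this subsection the laws $G_e$ are as in the Introduction, and no limit is taken. In \eqref{L}, $\theta$ now stands for the distribution of the PSU. The proof combines the covariance argument of Godambe and Joshi (1965) with the use of Wald's identity in Wolfowitz (1947).

\begin{theorem}\label{general}
Consider a feasible strategy with finite $T_1,\ldots,T_J$. Let $m_e'$ and $n_e'$ be its expected numbers of PSUs and SSUs in stratum $e$, and let $k_e'=n_e'/(m_e'\bs_e)$. There are randomized stopping times $N_e$ for a single PSU of stratum $e$, with $\E N_e=k_e'\bs_e$, such that
\begin{equation}\label{master}
\sum_jv_j^2T_j-\lambda\ \ge\ \alpha^2\sum_e\frac{(m_e'-m_e)^2}{m_e'}+\beta^2\sum_e\frac{(n_e'-n_e)^2}{n_e'}
+\beta^2\sum_e\frac{k_e^2m_e^2}{k_e'^2m_e'}\,\delta(N_e).
\end{equation}
In particular, $\max_jT_j\ge\lambda$. If the strategy is non-sequential, then $\max_jT_j\ge\lambda^\circ$, where $\lambda^\circ$ is obtained from $\lambda$ by replacing each $\bs_e$ with $(\E\sigma_i^2)^{1/2}$.
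\end{theorem}

\begin{proof}
Fix $j$, and divide $t_j$ and $\tau_j$ by $\E\tau_j$. In each stratum $e\in j$ choose $k>0$ and a bounded $h$. For a PSU $i$ of that stratum put
\[
\Psi_i=\mu_i-\bar\mu+\frac1{k\sigma_i}\sum_{l\le K_e}(X_{il}-\mu_i)+\frac{h(\theta_i)-\E h}k,\qquad
\hat\Psi_i=\E(\Psi_i\mid\text{data}).
\]
Write $A=\gamma_e+\bs_e/k$ and $A'=\Cov(\mu,h)/k$. By design-unbiasedness,
\begin{equation}\label{cov}
\sum_i\E\,t_j\hat\Psi_i=\sum_i\E\,t_j\Psi_i=\sum_i\E\,\tau_j\Psi_i=W_e(A+A').
\end{equation}

Selection depends only on observed records. So, at every step, the PSUs are conditionally independent, and the conditional law of each is determined by its own observed records. Thus $\hat\Psi_i=0$ if $i$ is not selected, and \eqref{cov} with $h=0$ shows that $m_e'>0$. The successive conditional expectations of $\Psi_i$ form a martingale starting at zero. The martingales of different PSUs never move at the same step, so the $\hat\Psi_i$ are orthogonal.

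Whether PSU $i$ is selected is determined by the randomization and by the other PSUs. Given these, the successive records observed in PSU $i$ follow the single-PSU model, and their number is a stopping time. Choose $i$ with probability $\Pr(i\text{ selected})/m_e'$, and condition on its being selected. This defines a randomized stopping time $N=N_e$ with mean $n_e'/m_e'$.

Now take $k=k_e'$. The unobserved terms of $\Psi_i$ have conditional mean zero, so
\[
\sum_i\E\hat\Psi_i^2=m_e'\,\E\bigl[\E(L_N\mid\mathcal F_N)^2\bigr]=m_e'\bigl[\E L_N^2-\E\Var(L_N\mid\mathcal F_N)\bigr].
\]
By Wald's identities, $\E L_N^2=\Var(\mu+h/k)+\E N/k^2=A+2A'+k^{-2}\Var\,h$.

Let $\zeta=\sum_{e\in j}(W_e/m_e')\sum_i\hat\Psi_i$. Design-unbiasedness gives $T_j+c_j=\Var\,t_j$, and $\Var\,t_j\ge2\E\,t_j\zeta-\E\zeta^2$. The terms $A'$ cancel. Taking the supremum over $h$ in each stratum, we obtain
\begin{equation}\label{perj}
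T_j+c_j\ge\sum_{e\in j}W_e^2\Bigl(\frac{\gamma_e}{m_e'}+\frac{\bs_e^2}{n_e'}+\frac{\delta(N_e)}{m_e'k_e'^2}\Bigr).
\end{equation}
Multiply by $v_j^2$, sum over $j$ and use \eqref{alloc}. Since $\sum m_e'\le m$,
\[
\sum_e\frac{m_e^2}{m_e'}\ge m+\sum_e\frac{(m_e'-m_e)^2}{m_e'},
\]
and likewise for the $n_e$. This gives \eqref{master}.

For a non-sequential strategy, take $h=0$ and replace $k\sigma_i$ in $\Psi_i$ and $L_N$ by $n_e'/m_e'$. Now $N$ is independent of $\theta$. The same calculation holds with $A=\gamma_e+m_e'\E\sigma_i^2/n_e'$. It gives \eqref{perj} with $\E\sigma_i^2$ in place of $\bs_e^2$ and without the last term. Summing with the eigenvector for $\lambda^\circ$ completes the proof.
\end{proof}

\subsection{The optimum to second order}
\noindent{\bf Assumption B.} The subpopulations and strata are fixed, $m\to\infty$, $r=n/m\to\infty$ and $r=o(m^2)$. Each $G_e$ satisfies Assumption A with $k=r$ and with its own $\mu_0>0$. Moreover, $M_e\ge m$, $K_e/r\to\infty$, the ratios $m/M_e$ converge, and the $W_e$ have positive limits.

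\medskip
Under this assumption $r\gamma_e$ and $\bs_e$ have positive limits, and $nD$ converges to a matrix with positive off-diagonal entries. Hence $v_j$, $m_e/m$, $k_e/r$, $mn\alpha^2$ and $n^2\beta^2$ all have finite positive limits. In particular, $G_e$ satisfies Assumption A with $k=k_e$. Let $\Delta_e$ be the corresponding constant \eqref{Delta}, and put $n_0=\sum_em_e\Delta_e$.

\begin{theorem}\label{main}
Let Assumption B hold. Every sequence of feasible strategies satisfies
\begin{equation}\label{lower}
\max_jT_j\ge\lambda(m,n-n_0)-o(m/n^2).
\end{equation}
There is a sequence of feasible strategies, selecting exactly $m$ PSUs by stratified SRSWOR, for which
\begin{equation}\label{upper}
T_j=\lambda(m,n-n_0)+o(m/n^2),\qquad j=1,\ldots,J.
\end{equation}
\end{theorem}

\begin{proof}
Replacing $n$ by $n-n_0$ multiplies $\vb\,\vb^T$ by $1+n_0/n+O(r^{-2})$. The largest eigenvalue of $\lim nD$ is simple, so
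\begin{equation}\label{pert}
\lambda(m,n-n_0)=\lambda+\beta^2n_0+o(m/n^2).
\end{equation}

We prove \eqref{lower} with $\sum v_j^2T_j$ on the left, which is stronger. It suffices to consider subsequences on which this sum is $\lambda+O(m/n^2)$. The first two terms of \eqref{master} then force $m_e'/m_e\to1$ and $n_e'/n_e\to1$. Hence $k_e'/k_e\to1$, and Theorem \ref{single}(i) gives $\liminf\delta(N_e)\ge\Delta_e$. The last term of \eqref{master} is therefore at least $\beta^2(n_0-o(m))$. Now apply \eqref{pert}.

For \eqref{upper}, let $m_e^-$ and $n_e^-$ be the allocation \eqref{alloc} for the budgets $(m,n-n_0)$. Then $m_e^-/m_e\to1$ and $n_e^-/n_e\to1$. Round the $m_e^-$ at random to adjacent integers $\hat m_e$ with $\E\hat m_e=m_e^-$ and $\sum\hat m_e=m$, for example by systematic rounding. Select $\hat m_e$ PSUs by SRSWOR. In each of them apply the rule of Theorem \ref{single}(ii) with expected size
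\[
\bar N_e=(n_e^-+m_e\Delta_e)/m_e^- .
\]
The expected number of SSUs is then exactly $n$. Estimate each stratum total by $M_eK_e$ times the average of the PSU estimates $t$. This is design-unbiased. By Theorem \ref{single}(ii),
\[
\Var\,t\le\gamma_e+\frac{\bs_e^2}{\bar N_e-\Delta_e}+o(r^{-2})=\gamma_e+\frac{\bs_e^2m_e^-}{n_e^-}+o(r^{-2}).
\]
Also $\E(1/\hat m_e)=(1+O(m^{-2}))/m_e^-$. Since $r=o(m^2)$,
\begin{equation}\label{Tj}
T_j=\sum_{e\in j}W_e^2\,\E(1/\hat m_e)\,\Var\,t-c_j\le\lambda(m,n-n_0)+o(m/n^2).
\end{equation}
The $v_j$ are bounded away from zero. So the lower bound for $\sum v_j^2T_j$ turns \eqref{Tj} into an equality for every $j$.
\end{proof}

\begin{remark}
Suppose that $\sigma(\mu_0,\omega)$ is not almost surely constant in some stratum. Evaluating at $\vv$ the matrix that defines $\lambda^\circ$ shows that $\lambda^\circ-\lambda\ge c/n$. Thus every non-sequential strategy loses a fixed fraction of the $n$ SSUs, while the optimal strategy loses $n_0=O(n/r)$ of them.
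\end{remark}

\subsection{Unknown mixing distributions}
The strategy above uses the laws $G_e$, but no individual $\sigma_i$. With enough PSUs, the $G_e$ are not needed either.

\begin{theorem}\label{unknown}
Let Assumption B hold, and let $\log r=o(\log m)$. Then \eqref{upper} is attained by strategies that are feasible for all large $m$ and depend only on $m,n,M_e,K_e$, the exponential family and $\Theta_0$.
\end{theorem}

\begin{proof}
In each stratum draw a pilot sample of $\lceil\sqrt m\rceil$ PSUs. In each pilot PSU observe $r_e=\min(K_e,\lfloor r^2\rfloor)$ SSUs in random order.

Form a catalogue of rules from the proof of Theorem \ref{single}(ii), with the following parameters:
\begin{itemize}
\item an integer $k\le r^2$;
\item a centre $\mu_0\in r^{-1}\mathbb Z\cap[-r,r]$;
\item a function $\phi$ among the first $\lfloor r\rfloor$ members of a fixed sequence that is dense in $C_c^\infty(\R^d)$ for the $C^1$ norm.
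\end{itemize}
Keep only the rules that are well defined, have $x\ge1$, and always use at most $r_e$ SSUs. Moving the centre by $1/r$ does not change the limit $Q(f)$, and $Q(f)$ is continuous in $\phi$ for the $C^1$ norm. Since $r_e/r\to\infty$, the rules used in Theorem \ref{main} can be taken to be mixtures of rules from the catalogue.

The catalogue has $r^{O(1)}$ members. For each of them, $N$ and $t$ have fourth moments bounded by $r^{O(1)}$. Run every rule on the records of every pilot PSU. The pilot averages are unbiased estimates of $\E N$ and $\E t^2$. The first two records of each pilot PSU likewise give unbiased estimates of $\E\mu$, $\E\mu^2$ and $\E\sigma^2$. By Chebyshev's inequality, all these estimates have error at most $m^{-1/5}$, outside an event of probability $r^{O(1)}m^{-1/10}$.

Now choose integer stratum sample sizes of at least $m/r$, within the remaining PSU budget, and a mixture of rules for each stratum. Choose them to minimize the estimate of $\max_jT_j$ obtained from the equality in \eqref{Tj}, subject to an estimated expected SSU count of at most $n-m/r$. If this is not possible, make any fixed choice of such sizes and rules. Apply the resulting design to the PSUs outside the pilot, and estimate the totals of the pilot PSUs from their sample means. The combined estimators are design-unbiased.

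Given the pilot, the other PSUs still follow the model. Treating the pilot PSUs separately, the estimation errors and the exceptional event together change each $T_j$ by at most $r^{O(1)}m^{-11/10}=o(m/n^2)$. They change the expected SSU count by at most $r^{O(1)}m^{9/10}=o(m/r)$. So the strategy is feasible for large $m$.

Outside the exceptional event, the competitors include the design of Theorem \ref{main} for the budgets $m-O(\sqrt m)$ and $n-2m/r$, with its stratum sizes rounded down. These changes cost $o(m/n^2)$. This proves the upper bound in \eqref{upper}, and equality follows as before.
\end{proof}

\section{Numerical examples}
We compare the extra SSUs per PSU needed to match the allocation with known variances. The figures are values of the limiting formulas, not simulations. Let $\bar N$ be the mean subsample size when the variances are known. A fixed subsample size needs $\bar N\,\Var\,\sigma_i/\bs^2$ extra units, and the optimal rule needs $\Delta$.

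For normal values within PSUs we have $s=0$ and $\kappa=3$. Hence $\Delta=1/2$ for every limiting density $p$, in agreement with the constant of Woodroofe (1977). If $\sigma_i$ has coefficient of variation $0.5$, a fixed size needs $\bar N/4$ extra units, which is $10$ when $\bar N=40$.

For a binary variable, such as unemployment status, $\kappa-1=s^2$. With normal PSU means, \eqref{closed} gives $\Delta=s^2R/(2R+4)$. A fixed size corresponds to constant $f$ in \eqref{Delta} and needs $s^2R/4$ extra units. Table 1 gives both for prevalence $0.1$, where $s^2=64/9$.

\begin{center}
\begin{tabular}{lrrrrr}\hline
$R$ & 0.5 & 1 & 2 & 4 & 8\\ \hline
fixed subsample size & 0.89 & 1.78 & 3.56 & 7.11 & 14.22\\
optimal sequential rule & 0.71 & 1.19 & 1.78 & 2.37 & 2.84\\ \hline
\end{tabular}

\vspace{2mm}
Table 1: Limiting number of extra SSUs per PSU for a binary variable
\end{center}

\section{Conclusions}
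The eigenvalue of WW was derived for the $\pi$-estimator with known within-PSU variances. Under the hierarchical model it is also a lower bound for every design-unbiased sequential strategy that lacks those variances. Under Assumption B it is reached at an extra cost of $\Delta_e+o(1)$ SSUs per PSU, and no such strategy has a smaller total cost to this order. Three phases within each PSU suffice. The estimator remains exactly design-unbiased if the model is wrong.

The second-order results are asymptotic. They do not cover bounded subsample sizes, within-PSU variances tending to zero, second-stage strata, or subpopulations that cut across PSUs.

\vspace{6mm}\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc Antos, A., Grover, V., Szepesv\'ari, C.} Active learning in heteroscedastic noise. {\em Theoret. Comput. Sci.} {\bf 411} (2010), 2712--2728.
\item {\sc Armstrong, T.B.} Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726 (2022).
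\item {\sc Aznag, A., Cummings, R., Elmachtoub, A.N.} An active learning framework for multi-group mean estimation. arXiv:2505.14882 (2025).
\item {\sc Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R., Auer, P.} Upper-confidence-bound algorithms for active learning in multi-armed bandits. {\em Algorithmic Learning Theory} (2011). Extended version with A. Antos: arXiv:1507.04523.
\item {\sc Clark, R.G.} Sampling of subpopulations in two-stage surveys. {\em Statist. Med.} {\bf 28} (2009), 3697--3717.
\item {\sc Godambe, V.P., Joshi, V.M.} Admissibility and Bayes estimation in sampling finite populations, I. {\em Ann. Math. Statist.} {\bf 36} (1965), 1707--1722.
\item {\sc Hall, P.} Asymptotic theory of triple sampling for sequential estimation of a mean. {\em Ann. Statist.} {\bf 9} (1981), 1229--1238.
\item {\sc Halmos, P.R.} The theory of unbiased estimation. {\em Ann. Math. Statist.} {\bf 17} (1946), 34--43.
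\item {\sc Isaki, C.T., Fuller, W.A.} Survey design under the regression superpopulation model. {\em J. Amer. Statist. Assoc.} {\bf 77} (1982), 89--96.
\item {\sc Khan, M.G.M., Weso\l owski, J.} Neyman-type sample allocation for domains-efficient estimation in multistage sampling. {\em AStA Adv. Stat. Anal.} {\bf 103} (2019), 563--592.
\item {\sc Martinsek, A.T.} Second order approximation to the risk of a sequential procedure. {\em Ann. Statist.} {\bf 11} (1983), 827--836.
\item {\sc Mickey, M.R.} Some finite population unbiased ratio and regression estimators. {\em J. Amer. Statist. Assoc.} {\bf 54} (1959), 594--612.
\item {\sc Morikawa, K., Pervin, M.M., Kim, J.K.} TS-Neyman: posterior sampling for adaptive stratified estimation. arXiv:2606.08418 (2026).
\item {\sc Niemiro, W., Weso\l owski, J.} Fixed precision allocation in two-stage sampling. {\em Appl. Math.} {\bf 28} (2001), 73--82.
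\item {\sc Weso\l owski, J., Wieczorkowski, R.} An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. {\em Comm. Statist. Theory Methods} {\bf 46} (2017), 2212--2231; arXiv:1503.08686.
\item {\sc Wolfowitz, J.} The efficiency of sequential estimates and Wald's equation for sequential processes. {\em Ann. Math. Statist.} {\bf 18} (1947), 215--230.
\item {\sc Woodroofe, M.} Second order approximations for sequential point and interval estimation. {\em Ann. Statist.} {\bf 5} (1977), 984--995.
\item {\sc Woodroofe, M.} Asymptotic local minimaxity in sequential point estimation. {\em Ann. Statist.} {\bf 13} (1985), 676--688.
\item {\sc Zhao, J.} Adaptive Neyman allocation. arXiv:2309.08808 (2023).
\end{enumerate}
\end{document}
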